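# On Complexity of Partial Cooperation in Bilevel Linear Programming: A Dichotomy for Continuous Cooperation Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a bilevel linear program (BLP) the follower may have many optimal responses. The strong-weak model mixes the best and the worst of them, from the leader's viewpoint, with a constant weight $\alpha$. We let $\alpha$ be any continuous function of the normalized distribution of the leader's cost under a uniformly drawn optimal response. This covers the mean, quantiles, conditional value-at-risk and the best of several random responses. For bounded BLPs without coupling constraints we prove a dichotomy. A rational constant $\alpha$ gives a problem in NP, which is polynomially solvable for any fixed number of follower variables. *Every* non-constant $\alpha$ gives a problem that is $\mathrm{NP}^{\mathrm{PP}}$-hard, and strongly NP-hard for some fixed number of follower variables, both under Turing reductions. The hardness persists when a decision that is optimal for all strong-weak models at once is known. Thus, unless the polynomial hierarchy collapses, only the strong-weak models in this class can be rewritten as mixed-integer linear programs in polynomial time. For a follower who breaks ties uniformly at random, we show that the problem is complete for the existential theory of the reals with summation. It is strongly NP-hard with two follower variables and $\exists\mathbb R$-complete with any fixed larger number.

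**Keywords:** bilevel linear programs, computational complexity, strong-weak approach, neutral belief, existential theory of the reals

## 1 Introduction

A bilevel linear program (BLP) describes two decision-makers who act in turn. The *leader* picks $x\in\mathbb R^{n_1}$. The *follower* answers with an optimal solution $y\in\mathbb R^{n_2}$ of a linear program that depends on $x$. We study BLPs with rational data and no coupling constraints:

$$[\mathrm{BLP}]:\qquad \text{“}\min_{x\in\mathbb X}\text{”}\quad c^\top x+d_1^\top y\quad\text{subject to}\quad y\in\mathcal R(x):=\operatorname{argmax}\{d_2^\top y\mid y\in Y(x)\},$$

where
$$Y(x):=\{y\ge0\mid A_2x+By\le b_2\},\qquad \mathbb X:=\{x\ge0\mid A_1x\le b_1,\ Y(x)\ne\emptyset\}.$$
Throughout, the polyhedron $\{(x,y)\mid x\in\mathbb X,\ y\in Y(x)\}$ is nonempty and bounded.

The model is incomplete until one says how the leader evaluates a reaction set $\mathcal R(x)$ with several points. Let $\underline d(x)$ and $\overline d(x)$ be the minimum and maximum of $d_1^\top y$ over $\mathcal R(x)$. The *optimistic* model uses the former and the *pessimistic* model the latter. The *strong-weak* model [1, 9] uses $\alpha\underline d(x)+(1-\alpha)\overline d(x)$ for a constant $\alpha\in[0,1]$.

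These problems are strongly NP-hard [12]. Zare et al. [25] show that an optimal solution of one extreme model does not make the other easy. Lagos and Prokopyev [13], whose work motivates ours, show that the strong-weak model stays strongly NP-hard when both extreme solutions are given. Yet this form of partial cooperation does not change the complexity class. Both extreme models lie in NP [6], and the same reasoning applies to their mixtures.

We ask whether this is true of partial cooperation in general or is special to the strong-weak model. That model sees only the range of the leader's cost. It ignores whether most of the tied responses are good or bad for the leader, and we now allow $\alpha$ to depend on this information.

Let $K$ be a polytope on which $d^\top y$ is not constant. Draw $y$ uniformly from $K$, with respect to Lebesgue measure on its affine hull, and rescale $d^\top y$ by the increasing affine map that makes its range $[0,1]$. The resulting variable has a continuous density $w$ on $[0,1]$, proportional to the volumes of the cross-sections of $K$. We call $w$ the *profile* of $(K,d)$ and write $\mathcal W$ for the set of all profiles, in all dimensions.

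A *cooperation rule* is a map $\alpha:\mathcal W\to[0,1]$ that is continuous in the supremum norm. We assume neither monotonicity nor computability. With $w_x$ the profile of $(\mathcal R(x),d_1)$, the leader solves

$$[\alpha\text{-BLP}]:\qquad f^\star_\alpha:=\inf_{x\in\mathbb X}f_\alpha(x),\qquad f_\alpha(x):=c^\top x+\alpha(w_x)\,\underline d(x)+\bigl(1-\alpha(w_x)\bigr)\,\overline d(x).$$

If $\underline d(x)=\overline d(x)$, the weight is irrelevant.

Constant rules are the strong-weak models. The *neutral rule* $1-\alpha(w)=\int_0^1tw(t)\,dt$ describes a follower who breaks ties uniformly at random. It is the neutral approach of Salas and Svensson [21], a case of the intermediate model of Mallozzi and Morgan [16]. Further non-constant rules arise when $1-\alpha(w)$ is a quantile or conditional value-at-risk of $w$ at an interior level, or the expected minimum of several independent draws from $w$. One may also mix any of these with a constant rule.

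For a fixed rule $\alpha$ we consider two problems.

- **VAL**$(\alpha)$: given a BLP and $\theta\in\mathbb Q$, is there $x\in\mathbb X$ with $f_\alpha(x)\le\theta$?
- **SOL**$(\alpha)$: given a BLP, does $\alpha$-BLP have an optimal solution with $x_1>0$?

We write $\exists\mathbb R$ for the class defined by the existential theory of the reals, and $\exists\mathbb R^\Sigma$ for its extension by summation operators; see Section 2. Both $\exists\mathbb R$ and $\mathrm{NP}^{\mathrm{PP}}$ are contained in $\exists\mathbb R^\Sigma$, which is contained in PSPACE [5]. The polynomial hierarchy PH is contained in $\mathrm P^{\mathrm{PP}}$ [23].

Our *main result* is the following dichotomy.

**Theorem 1.** *Let $\alpha$ be a cooperation rule.*

*(a) If $\alpha$ is a rational constant, then* **VAL**$(\alpha)$ *is in NP and is solvable in polynomial time for every fixed $n_2$.*

*(b) If $\alpha$ is not constant, then:*

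1. **VAL**$(\alpha)$ *is $\mathrm{NP}^{\mathrm{PP}}$-hard under polynomial-time Turing reductions;*
2. **SOL**$(\alpha)$ *is $\exists\mathbb R^\Sigma$-hard;*
3. *there is a constant $n(\alpha)$ such that, for $n_2\le n(\alpha)$,* **VAL**$(\alpha)$ *is strongly NP-hard under Turing reductions and* **SOL**$(\alpha)$ *is $\exists\mathbb R$-hard.*

*All statements in (b) hold even if a single leader's decision that is optimal for every constant rule is given.*

Part (a) follows from familiar basis arguments [6, 15]; the contribution is part (b). It implies that **VAL**$(\alpha)$ lies outside PH for every non-constant rule, unless PH collapses. Within this class, therefore, computational complexity singles out the strong-weak models.

For the neutral rule we also obtain matching upper bounds.

**Theorem 2.** *For the neutral rule,* **VAL** *is $\exists\mathbb R^\Sigma$-complete. It remains so if the follower solves a continuous knapsack problem whose item bounds are affine in $x$. For fixed $n_2$ it is polynomially solvable if $n_2=1$, strongly NP-hard if $n_2=2$, and $\exists\mathbb R$-complete if $n_2\ge3$. The hardness statements hold on instances where every feasible decision is optimal for every constant rule.*

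The closest earlier results concern counting. Computing the volume or the centroid of a polytope is #P-hard [10, 20], so #P-hardness of evaluating the neutral objective is known. Buchheim et al. [8] prove #P-hardness for a different model, in which the follower's objective is random; Muñoz et al. [19] study the polyhedral structure of that model. To our knowledge, the complexity class of the neutral problem has not been determined before, and no hardness result was available for general rules. For fixed dimensions, see Buchheim and Duer [7] and the references therein. The hardness of the pessimistic problem for fixed $n_2$ discussed there involves coupling constraints.

Section 2 proves Theorem 1, Section 3 proves Theorem 2, and Section 4 discusses the scope of the results. Reductions are polynomial-time many-one unless stated otherwise. We write $[k]=\{1,\dots,k\}$, $s_+=\max\{s,0\}$, and $m(x)$ for the mean of $d_1^\top y$ over $\mathcal R(x)$.

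## 2 Main result: proof of Theorem 1

A *$\Sigma$-term* is an arithmetic formula built from real variables and rational constants by addition, multiplication and operators $\sum_{e=0}^1$. The index $e$ may occur as a leaf below its operator. The problem **$\Sigma$-ETR** asks whether a Boolean combination of inequalities $p\ge0$, with each $p$ a $\Sigma$-term, has a real solution. The class $\exists\mathbb R^\Sigma$ consists of the problems that reduce to it [5].

Besides **3SAT**, we use two more complete problems.

- **E-MAJSAT**: given a Boolean formula $F(u,v)$, is there $u$ such that $F(u,v)$ holds for more than half of all $v$? It is $\mathrm{NP}^{\mathrm{PP}}$-complete [14].
- **ETR-INV**: does a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ have a solution in $[1/2,2]^n$? It is $\exists\mathbb R$-complete [2].

We also need the following bound.

**Fact 1** ([3]). *Consider $s$ polynomial equations and weak inequalities in $n$ variables, of degree at most $d$ (where $d\ge2$), with integer coefficients of at most $L$ bits. A ball of radius $2^{L(sd)^{O(n)}}$ about the origin meets every connected component of the solution set and contains every bounded component.*

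If a polynomial $P$ is positive on a rational polytope, then Fact 1, with the extra equation $uP(x)=1$, bounds $1/\min P$ in the same way.

Finally, let $\varphi$ be a univariate polynomial of degree $k$ with leading coefficient $\lambda$. Taking $k$ successive differences gives the polarization identity
$$\sum_{S\subseteq[k]}(-1)^{|S|}\varphi\Bigl(s-\sum_{i\in S}\delta_i\Bigr)=k!\,\lambda\,\delta_1\cdots\delta_k. \tag{1}$$

We say that a BLP *represents* a polynomial $Q$ if $\mathbb X=[0,1]^n$, $c=0$, the functions $\underline d$ and $\overline d$ are constant, and
$$m(x)=\theta_0+\pi(x)Q(x)\qquad\text{for all }x\in\mathbb X. \tag{2}$$
Here $\pi$ is continuous, $\pi\ge\delta>0$, and the rationals $\theta_0$ and $\delta$ are supplied with the BLP. In such a BLP every feasible decision is optimal for every constant rule.

The proof has three parts. Lemmas 1–3 represent polynomials by BLPs. Lemma 4 makes an arbitrary non-constant rule minimize $m(x)$. Lemma 5 supplies the hard polynomials.

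The first lemma is a form of the parse-tree expansion from algebraic complexity [17, 24].

**Lemma 1.** *Given a $\Sigma$-term $Q$, one can compute in polynomial time an integer system of linear equations, with 0–1 solution set $\Omega\subseteq\{0,1\}^k$, and symbols $\ell_{i,0},\ell_{i,1}$, each a variable or a rational constant, such that*
$$Q=\sum_{\omega\in\Omega}\prod_{i=1}^k\ell_{i,\omega_i}.$$

*Proof.* Give each node $v$ of the formula a bit $\omega_v$, and each summation node a second bit $\omega'_v$ for its index. Require $\omega_{\rm root}=1$ and:

- $\omega_u=\omega_{u'}=\omega_v$ at a product node $v$ with children $u,u'$;
- $\omega_u+\omega_{u'}=\omega_v$ at an addition node $v$ with children $u,u'$;
- $\omega_u=\omega_v$ and $\omega'_v\le\omega_v$ at a summation node $v$ with child $u$;
- $\omega_u\le\omega'_v$ at a leaf $u$ that carries the index of $v$.

Turn the inequalities into equations with slack bits, which are uniquely determined. For a leaf $u$ that carries a real variable or a constant, let $\ell_{u,1}$ be its label. All other symbols are 1.

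Fix a node $v$ and the index bits of its ancestors. Sum the products of symbols over all admissible values of the bits in the subtree of $v$. By induction from the leaves, the sum is 1 if $\omega_v=0$, and is the value of the subformula if $\omega_v=1$. At the root this is the claim. ■

In particular, a $\Sigma$-term has polynomial degree, and its coefficients have polynomial size after denominators are cleared.

The next construction starts from the volume formula for knapsack polytopes used by Dyer and Frieze [10]. We add small items whose costs cancel all unwanted terms of that formula exactly.

**Lemma 2.** *Given a $\Sigma$-term $Q$, one can compute in polynomial time a BLP that represents $Q$ and whose follower solves*
$$\max\Bigl\{\sum_\iota y_\iota\ \Big|\ \sum_\iota y_\iota\le C,\ 0\le y_\iota\le u_\iota(x)\Bigr\}, \tag{3}$$
*where $C$ is a constant and each $u_\iota$ is affine.*

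*Proof.* **Step 1: a subset-sum equation.** Take $k$, $\Omega$ and the symbols from Lemma 1. Let $e\in\{0,1\}^{5k}$ have coordinates $e_{i0},e_{i1},e'_{i0},e'_{i1},e''_i$ for $i\in[k]$. Consider the linear system
$$e_{i0}+e_{i1}+e'_{i0}+e'_{i1}=1,\qquad e_{i0}+e_{i1}+e''_i=1\quad(i\in[k]),\qquad (e_{i1}+e'_{i1})_{i\in[k]}\in\Omega. \tag{4}$$
Its solutions correspond bijectively to pairs $(\omega,S)$ with $\omega\in\Omega$ and $S\subseteq[k]$. For $i\notin S$ the nonzero coordinate is $e_{i,\omega_i}$. For $i\in S$ the nonzero coordinates are $e'_{i,\omega_i}$ and $e''_i$. Thus $e$ has $|e|=k+|S|$ ones.

Append the sum of the first $2k$ equations as a last equation; all its coefficients are positive. Let the integer $\beta$ exceed one plus the sum of the absolute values of all coefficients and right-hand sides. Multiply the $j$-th equation by $\beta^j$ and add. This gives one equation $a^\top e=T$ with positive integer data. It has the same 0–1 solutions as (4), since the first nonzero residual would be divisible by $\beta$ and smaller than $\beta$ in absolute value.

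**Step 2: the instance.** Put
$$K=2k+1,\qquad p=6k+1,\qquad h=\frac1{2(p+1)(p+2)},\qquad C=KT+\frac12.$$
Let $\varepsilon(x)\in\mathbb R^{5k}$ have entry $\eta\ell_{i,b}(x)$ in coordinate $e'_{ib}$ and zeros elsewhere. Choose a rational $\eta>0$ of polynomial size such that $\|\varepsilon(x)\|_1\le1/4$ on $[0,1]^n$. Problem (3) has four groups of items:

| Items | Upper bounds | Leader's cost per unit |
|---|---|---|
| $5k$ main items | $Ka_\iota+\varepsilon_\iota(x)$ | $0$ |
| $K$ unit items | $1$ | $0$ |
| small items $j\in[p+1]$ | $jh$ | $\gamma_j=(-1)^{j+1}\binom{p+1}{j}$ |
| one slack item | $C$ | $0$ |

The follower's optimal value is $C$. Deleting the slack coordinate maps $\mathcal R(x)$ affinely and bijectively onto the set of packings of the other items with total at most $C$. The small items have total size $1/4$, so all their values occur in $\mathcal R(x)$. Hence $\underline d$ and $\overline d$ are constant.

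Let the variables $\xi_j$ be independent and uniform on $[0,jh]$. Set $Z=\sum_j\xi_j$ and $L=\sum_j\gamma_j\xi_j$. There are $N=5k+K=p+k$ main and unit items. Let $V(s)$ be the volume of their packings with total at most $s$. Then
$$m(x)=\frac{\mathbb E[L\,V(C-Z)]}{\mathbb E[V(C-Z)]}, \tag{5}$$
and inclusion–exclusion over the upper bounds gives
$$V(s)=\frac1{N!}\sum_{e\in\{0,1\}^{5k}}\sum_{i=0}^K(-1)^{|e|+i}\binom Ki\bigl(s-Ka^\top e-i-\varepsilon^\top e\bigr)_+^N. \tag{6}$$

**Step 3: the small items lower the degree.** Define the Bernoulli numbers by $u/(1-\exp(-u))=\sum_{i\ge0}B_iu^i/i!$. Logarithmic differentiation of $\mathbb E[\exp(s\xi_j)]$, together with independence, gives for $s$ near zero
$$\mathbb E[L\exp(sZ)]=\mathbb E[\exp(sZ)]\sum_{i\ge1}\frac{B_ih^is^{i-1}}{i!}\sum_{j=1}^{p+1}\gamma_jj^i.$$
The inner sum is a finite difference of even order $p+1$. It equals $0$ for $1\le i\le p$ and $-(p+1)!$ for $i=p+1$. Therefore
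$$\mathbb E[LZ^i]=0\quad(0\le i<p),\qquad \mathbb E[LZ^p]=-p!\,B_{p+1}h^{p+1}.$$
The number $B_{p+1}=B_{6k+2}$ is nonzero and has sign $(-1)^k$. It follows that
$$\varphi(s):=\mathbb E[L(s-Z)^N]/N!$$
is a polynomial of degree $N-p=k$, with leading coefficient $B_{p+1}h^{p+1}/k!$.

**Step 4: only the solutions of (4) contribute.** At $s=C-Z$, the argument of the positive part in (6) is
$$\bigl[K(T-a^\top e)-i\bigr]+\bigl[\tfrac12-\varepsilon^\top e-Z\bigr].$$
The first bracket is an integer and the second lies in $[0,3/4]$. Hence the numerator of (5) equals
$$\sum_e(-1)^{|e|}\sum_{i=0}^{\min\{K,\,K(T-a^\top e)\}}(-1)^i\binom Ki\varphi\Bigl(K(T-a^\top e)-i+\tfrac12-\varepsilon^\top e\Bigr).$$
If $a^\top e>T$, the inner sum is empty. If $a^\top e<T$, it is a full difference of order $K>k$ of $\varphi$, so it vanishes. If $a^\top e=T$, only $i=0$ remains. By Step 1 and (1), the numerator is
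$$(-1)^k\sum_{\omega\in\Omega}\sum_{S\subseteq[k]}(-1)^{|S|}\varphi\Bigl(\tfrac12-\eta\sum_{i\in S}\ell_{i,\omega_i}\Bigr)=|B_{p+1}|\,h^{p+1}\eta^k\,Q(x).$$
The denominator of (5) is positive, continuous in $x$, and at most $\prod_\iota(Ka_\iota+1)$. Thus (2) holds with $\theta_0=0$ and with $\delta$ computable in polynomial time. ■

**Lemma 3.** *Fix $k\ge2$. Given an integer polynomial $Q$ of degree at most $k+1$ as a list of monomials, one can compute in polynomial time a BLP with $n_2=k$ that represents $Q$. If the coefficients of $Q$ are polynomially bounded, then so are $1/\delta$ and all numerators and denominators of the data.*

*Proof.* Write each monomial as a product of $k+1$ affine factors $\ell_i$, allowing constant factors. Apply (1) to $\varphi(s)=s^{k+1}$, with $s=1/4$ and $\delta_i=\eta\ell_i$. Taking $1/\eta$ to be $4(k+1)$ times a positive integer bound on the absolute values of the coefficients, we obtain
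$$(k+1)!\,\eta^{k+1}Q(x)=\sum_{j=1}^N\sigma_js_j(x)^{k+1}. \tag{7}$$
Here $\sigma_j=\pm1$, and each $s_j$ is affine with values in $[0,1/2]$ on $[0,1]^n$. Put $s_{-j}=s_j$ and $\sigma_{-j}=\sigma_j$.

We realize each term of (7) by cutting two corners off a fixed polytope. Define
$$\chi(t)=\sum_{i=-N}^N|t-4i|,\qquad \chi_j(t)=\sum_{-N\le i<j}(t-4i)+\sum_{j<i\le N}(4i-t).$$
Then $\chi(t)\ge\chi_j(t)+|t-4j|$, with equality if $|t-4j|\le4$. With $H=\chi(4N+2)$, let
$$K_0=\{y\in\mathbb R^k\mid y_3,\dots,y_k\ge0,\ \ \chi(y_1)+y_3+\dots+y_k\le y_2\le H\}.$$
Since $\chi$ is convex with $2N+2$ pieces, $K_0$ is a polytope with a short description. It is symmetric under $y_1\mapsto-y_1$. Set $d_2=0$ and $d_1^\top y=y_1$. Let $Y(x)=\mathcal R(x)$ consist of the points of $K_0$ that satisfy
$$y_2\ge\chi_j(y_1)+s_j(x)-\tfrac{\sigma_j}2(y_1-4j),\qquad j=\pm1,\dots,\pm N. \tag{8}$$

For cut $j$, use the volume-preserving coordinates $z_1=y_1-4j$, $z_2=y_2-\chi_j(y_1)$, and $z_i=y_i$ for $i\ge3$. Every point removed by this cut lies in $s_jT_{\sigma_j}$, where
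$$T_\sigma=\{z\mid z_3,\dots,z_k\ge0,\ \ |z_1|+z_3+\dots+z_k\le z_2\le1-\sigma z_1/2\}.$$
Conversely, points of $s_jT_{\sigma_j}$ satisfy $|z_1|\le1$ and $z_2\le1$. They belong to $K_0$, because $\chi(4N+1)+1\le H$. So cut $j$ removes exactly $s_jT_{\sigma_j}$, up to a null set, and the removed pieces are disjoint. The points of $K_0$ with $y_1=\pm(4N+2)$ survive, so $\underline d$ and $\overline d$ are constant. The points with $|y_1|<3$ also survive, so $\mathcal R(x)$ has positive volume.

The set $T_\sigma$ is a simplex whose volume $v$ does not depend on $\sigma$. Two of its vertices have $z_1=2\sigma/3$ and $z_1=-2\sigma$, and the others have $z_1=0$. Hence the integral of $y_1$ over piece $j$ is
$$v\,s_j^k\Bigl(4j-\frac{4\sigma_js_j}{3(k+1)}\Bigr).$$
The terms $4jvs_j^k$ cancel between $j$ and $-j$, and the integral over $K_0$ is zero. By (7),
$$m(x)=\frac{8v\,k!\,\eta^{k+1}}{3\operatorname{vol}\mathcal R(x)}\,Q(x),\qquad \operatorname{vol}\mathcal R(x)\le(8N+4)H^{k-1}.$$
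Finally, translate $y_1$ by $\theta_0=4N+2$ to make all variables nonnegative. This gives (2) with the stated bounds. ■

The next lemma passes from the mean to an arbitrary non-constant rule.

**Lemma 4.** *Let $\alpha$ be a non-constant cooperation rule. There are an integer $r\ge0$ and a real number $\Gamma_0$ with the following property. From a BLP that represents $Q$ one can compute, in polynomial time, a rational $\delta'>0$ and a BLP with one more leader variable and $r+2$ more follower variables such that:*

1. *an explicitly given decision is optimal for every constant rule;*
2. *optimal solutions for $\alpha$ exist, and their $x$-parts are exactly the minimizers of $\pi Q$;*
3. *$f^\star_\alpha\le\Gamma_0-\delta'$ if $\min Q\le-1$, $\ f^\star_\alpha\ge\Gamma_0+\delta'$ if $\min Q\ge1$, and $f^\star_\alpha=\Gamma_0$ if $Q\equiv0$.*

*Proof.* **Step 1: a family of profiles on which $\alpha$ varies.** Write $\langle u\rangle=u/\int_0^1u$. If $\psi_1,\dots,\psi_q$ are positive, concave and piecewise linear on $[0,1]$, then $\langle\psi_1\cdots\psi_q\rangle\in\mathcal W$. Indeed, it is the profile of the coordinate $t$ on the polytope $\{(t,v)\mid 0\le t\le1,\ 0\le v_i\le\psi_i(t)\}$. The constant function $1$ is also a profile.

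Choose $w\in\mathcal W$ with $\alpha(w)\ne\alpha(1)$. It comes from a polytope of some dimension $D+1\ge2$. By Brunn's theorem on parallel sections of a convex body [18], $w^{1/D}$ is concave. It is therefore a uniform limit of positive functions $\psi$ that are minima of finitely many rational affine functions. By continuity of $\alpha$, one such $\psi$ satisfies $\alpha(\langle\psi^D\rangle)\ne\alpha(\langle\psi^0\rangle)$. Hence
$$\alpha(\langle\psi^{r+1}\rangle)\ne\alpha(\langle\psi^r\rangle)$$
for some $r\in\{0,\dots,D-1\}$. Define
$$g(M)=1-\alpha\bigl(\langle\psi^r(\psi+M)\rangle\bigr),\qquad M>0.$$
This function is bounded and continuous. It is not constant, because its limits at $0$ and $\infty$ differ.

**Step 2: a strictly increasing value function.** We find an interval $J$ with rational endpoints, possibly a single point, a sign $\sigma$, and rationals $\gamma$, $\kappa>0$ and $\epsilon\in(0,\min J)$ such that
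$$\Gamma(s):=\min_{\tau\in J}\{g(\tau+\sigma s)-\gamma\tau\}$$
satisfies
$$\Gamma(s')-\Gamma(s)\ge\kappa(s'-s)\qquad\text{for }-\epsilon\le s\le s'\le\epsilon. \tag{9}$$

Case (i): $g$ is concave. A bounded concave function on $(0,\infty)$ is nondecreasing, so $g(M_1)<g(M_2)$ for some rationals $M_1<M_2$. By concavity, all chord slopes on $(0,M_1]$ are at least some rational $\kappa>0$. Take $J=\{M_1/2\}$, $\epsilon=M_1/4$, $\gamma=0$ and $\sigma=1$.

Case (ii): $g$ is not concave. Then some point of its graph lies strictly below a chord. By continuity there are rationals $M_1<M_0<M_2$ and $\gamma\ne0$ such that $G(M)=g(M)-\gamma M$ satisfies $G(M_0)<\min\{G(M_1),G(M_2)\}$. Choose a positive rational
$$\epsilon<\min\{M_1,\ M_0-M_1,\ M_2-M_0\}$$
such that $G>G(M_0)$ within distance $\epsilon$ of $M_1$ and of $M_2$. Take $J=[M_1,M_2]$ and $\sigma=\operatorname{sgn}\gamma$. For $|s|\le\epsilon$, the minimum of $G$ over $J+\sigma s$ equals its minimum $G^*$ over $[M_1+\epsilon,M_2-\epsilon]$. Thus $\Gamma(s)=G^*+|\gamma|s$, and (9) holds with $\kappa=|\gamma|$.

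Everything chosen so far depends only on $\alpha$, and the reduction uses only finitely many rational constants. Put $\Gamma_0=\Gamma(0)$.

**Step 3: the instance.** Let
$$\beta=\frac{\epsilon}{1+|\underline d-\theta_0|+|\overline d-\theta_0|}.$$
The leader chooses $x\in[0,1]^n$ and $\tau\in J$. The follower keeps its objective and constraints, and receives new variables $t,v_0,\dots,v_r$ with
$$0\le t\le1,\qquad 0\le v_i\le\psi(t)\quad(i\in[r]),\qquad 0\le v_0\le\psi(t)+\tau+\sigma\beta(d_1^\top y-\theta_0). \tag{10}$$
These are finitely many linear inequalities. The leader's new objective is $-\gamma\tau+t$.

For $y\in\mathcal R(x)$ we have $|\beta(d_1^\top y-\theta_0)|\le\epsilon<\tau$, so the bound on $v_0$ is positive for every $t$. The new reaction set therefore consists of all $(y,t,v)$ with $y\in\mathcal R(x)$ that satisfy (10), and $t$ ranges over all of $[0,1]$. Under a constant rule the objective is $-\gamma\tau$ plus a constant. So $x=0$, together with an endpoint of $J$ that maximizes $\gamma\tau$, proves claim 1.

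Put $s(x)=\beta(m(x)-\theta_0)=\beta\pi(x)Q(x)\in[-\epsilon,\epsilon]$. Integrating first over $v$ and then over $y\in\mathcal R(x)$ shows that the profile of $t$ is
$$\bigl\langle\psi^r\bigl(\psi+\tau+\sigma s(x)\bigr)\bigr\rangle.$$
Consequently,
$$f_\alpha(x,\tau)=g(\tau+\sigma s(x))-\gamma\tau,\qquad \min_{\tau\in J}f_\alpha(x,\tau)=\Gamma(s(x)).$$
Claims 2 and 3 now follow from continuity and (9), with $\delta'=\kappa\beta\delta$. ■

The last lemma uses the repeated-squaring technique for bounding variables and making inequalities strict; compare [22].

**Lemma 5.** *From an instance of* **$\Sigma$-ETR** *one can compute in polynomial time a $\Sigma$-term $P$ whose minimum over $[0,1]^n$ is negative if the answer is "yes" and positive if it is "no." For an instance of* **ETR-INV**, *$P$ can be taken to be an explicit integer polynomial of degree at most four.*

*Proof.* For each atom $p\ge0$ introduce variables $b,s$ and the equations
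$$b^2=b,\qquad b(p-s^2)=0,\qquad (1-b)(ps^2+1)=0.$$
They are solvable in $s$ exactly when $b$ is the truth value of the atom. Arithmetize the Boolean formula in the bits $b$ and require it to equal 1. The sum of the squared residuals is a $\Sigma$-term $Q_0$ that has a real zero if and only if the answer is "yes." By Lemma 1 and Fact 1, it then has a zero of norm at most $4^{2^q}$, for a polynomially bounded $q$.

Let $\widehat Q_0(x,t)=t^DQ_0(x/t)$, where $D$ is the formal degree of $Q_0$. We obtain a $\Sigma$-term for it by padding the lower-degree summand of each addition with factors $t$. Put $z_0=1/4$ and
$$E_q(z)=\sum_{i=0}^{q-1}(z_{i+1}-z_i^2)^2,\qquad z\in[0,1/4]^q.$$
The only zero of $E_q$ has $z_q=4^{-2^q}$. Hence $Q_1=\widehat Q_0(x,z_q)^2+E_q(z)$ is nonnegative, and it has a zero on the box $\|x\|_\infty\le1$, $z\in[0,1/4]^q$ if and only if the answer is "yes." For **ETR-INV**, let $Q_1$ instead be the sum of the squared residuals on $[1/2,2]^n$.

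By Fact 1 there is a polynomially bounded $N$ such that $Q_1\ge2^{-2^N}$ on its box whenever the answer is "no." Introduce new variables $\zeta\in[0,1/4]^N$, put $\zeta_0=1/4$, and let
$$P=Q_1+E_N(\zeta)-\zeta_N^4.$$
If the answer is "yes," then $P<0$ at a common zero of $Q_1$ and $E_N$.

Conversely, suppose that $P\le0$ at some point. Then $Q_1\le\zeta_N^4$ and $|\zeta_{i+1}-\zeta_i^2|\le\zeta_N^2$ for all $i$. Whenever $\zeta_N\le\zeta_{i+1}$, we get $\zeta_{i+1}\le\zeta_i^2+\zeta_{i+1}/4$, and so $\zeta_{i+1}\le2\zeta_i^2\le\zeta_i$. By downward induction this holds for every $i$. Thus $2\zeta_N\le(2\zeta_0)^{2^N}=2^{-2^N}$, so $Q_1<2^{-2^N}$ and the answer is "yes."

It remains to rescale the box to the unit cube and, for **ETR-INV**, to clear denominators. ■

*Proof of Theorem 1.* (a) Write $Y(x)=\{y\mid Gy\le h(x)\}$. A *basis* $I$ is a set of $n_2$ linearly independent rows of $G$. It defines the affine map $y_I(x)=G_I^{-1}h_I(x)$. Call $I$ *optimistic* if $d_2-\epsilon d_1$ lies in the cone of its rows for all small $\epsilon>0$, and *pessimistic* if this holds for $d_2+\epsilon d_1$. These conditions do not involve $x$ and can be checked in polynomial time.

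An optimistic basis with $y_I(x)\in Y(x)$ satisfies $d_1^\top y_I(x)=\underline d(x)$. Such a basis exists for every $x\in\mathbb X$: take one that is primal and dual feasible for a sequence of values $\epsilon\downarrow0$. The same holds for pessimistic bases and $\overline d(x)$. Hence $f^\star_\alpha$ is the least value of the linear programs
$$\min\bigl\{c^\top x+\alpha d_1^\top y_I(x)+(1-\alpha)d_1^\top y_{I'}(x)\ \big|\ A_1x\le b_1,\ x\ge0,\ y_I(x),y_{I'}(x)\in Y(x)\bigr\}$$
over optimistic $I$ and pessimistic $I'$. The pair $(I,I')$ is an NP certificate. For fixed $n_2$ there are polynomially many pairs.

(b1) Take an instance $F(u,v)$ of **E-MAJSAT** with $v\in\{0,1\}^q$ and $q\ge1$. Arithmetize $F$ and form the $\Sigma$-term
$$Q(x)=\sum_{u\in\{0,1\}^n}\Bigl(2^q+1-2\sum_vF(u,v)\Bigr)\prod_{i=1}^n\bigl(u_ix_i+(1-u_i)(1-x_i)\bigr).$$
It is multilinear and takes odd integer values at the vertices of the cube. Thus $\min Q\le-1$ for a "yes" instance and $\min Q\ge1$ for a "no" instance.

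Apply Lemmas 2 and 4. Also apply Lemma 4 to a fixed BLP with $n_2=1$ that represents the zero polynomial. Bisection with a **VAL**$(\alpha)$ oracle finds both optimal values, $f^\star_\alpha$ and $\Gamma_0$, to within $\delta'/3$ in polynomial time. Comparing the two estimates decides the instance.

(b2) Take $P$ from Lemma 5 and put $Q=x_1P$, where $x_1\in[0,1]$ is a new variable. Apply Lemmas 2 and 4. If the answer is "yes," then $\min\pi Q<0$, so every optimal solution has $x_1>0$. Otherwise $\pi Q\ge0$, with equality exactly when $x_1=0$, so every optimal solution has $x_1=0$.

(b3) Take a **3SAT** instance with three distinct variables in each clause. Write its literals as $x_i$ or $1-x_i$, and put
$$Q(x)=-1+2\sum_{\text{clauses }\mathcal C}\ \prod_{\ell\in\mathcal C}(1-\ell). \tag{11}$$
This multilinear cubic has minimum $-1$ on the cube if the instance is satisfiable, and minimum at least $1$ otherwise. Argue as in (b1), using Lemma 3 with $k=2$. All numerators and denominators, including those of the bisection thresholds, are polynomially bounded. For **SOL**$(\alpha)$, argue as in (b2) from **ETR-INV**, using Lemma 3 with $k=4$. Thus $n(\alpha)=r+6$ suffices.

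In every case, claim 1 of Lemma 4 supplies the decision that is optimal for all constant rules. ■

## 3 The neutral rule: proof of Theorem 2

The lower bounds follow from Section 2. For the upper bounds, we first reduce the problem to the sign of a single polynomial. We use a subdivision of $\mathbb X$ similar to the chamber complex in [19].

Let $\mathcal H$ consist of the slack functions of the leader's constraints and the affine functions $h_i(x)-G_iy_I(x)$, for all rows $i$ and bases $I$. Call a list of rational points $x^0,\dots,x^{n_1}$ *admissible* if its average $\bar x$ lies in $\mathbb X$ and no function in $\mathcal H$ takes both a positive and a negative value on it. Repeated points are allowed. Put
$$\Lambda=\Bigl\{\lambda>0\ \Big|\ \sum_i\lambda_i=1\Bigr\},\qquad x(\lambda)=\sum_i\lambda_ix^i.$$

**Lemma 6.** *Every $x\in\mathbb X$ equals $x(\lambda)$ for some $\lambda\in\Lambda$ and some admissible list of polynomial size. Conversely, for every admissible list and every $\lambda\in\Lambda$, we have $x(\lambda)\in\mathbb X$, and $c^\top x(\lambda)+m(x(\lambda))-\theta$ has the sign of a polynomial*
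$$P(\lambda)=\sum_{\omega\in\{0,1\}^N}\rho(\omega)\lambda^{\mu(\omega)}. \tag{12}$$
*Here $N$ is polynomially bounded and the monomials have degree at most $n_2+1$. The rational $\rho(\omega)$ and the exponent vector $\mu(\omega)$ are computable in polynomial time from the instance, the list and $\omega$. For fixed $n_2$, all of $P$ is computable in polynomial time.*

*Proof.* The sign patterns of $\mathcal H$ divide the space into relatively open cells. Since $Y(x)\ne\emptyset$ exactly when some basis is feasible, $\mathbb X$ is a union of cells. The closure of each cell in $\mathbb X$ is a polytope with vertices of polynomial size, so Carathéodory's theorem gives the first claim. For an admissible list, all points $x(\lambda)$ with $\lambda\in\Lambda$ lie in the cell of $\bar x$.

The vertices of $\mathcal R(x)$ are the feasible points $y_I(x)$ for which $d_2$ lies in the cone of the rows in $I$. On a cell, both these bases and the rows tight at their points are fixed. So are the face lattice of $\mathcal R(x)$, its dimension $D$, and the direction of its affine hull. Fix $D$ coordinates on which the projection of this hull is injective.

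For each face $F$, let $v(F)$ be the vertex that is lexicographically least at $\bar x$. The face $F$ is dissected into the pyramids with apex $v(F)$ over the facets of $F$ that miss $v(F)$. Recursively, $\mathcal R(x(\lambda))$ is dissected into the simplices $\operatorname{conv}\{v(F_0),\dots,v(F_D)\}$. They are indexed by the chains of faces
$$\mathcal F=(F_0\subset\dots\subset F_D),\qquad \dim F_i=i,\qquad v(F_i)\notin F_{i-1}\quad(i\ge1).$$

Each vertex is a linear function of $\lambda$. Let $\Delta_{\mathcal F}(\lambda)$ be the determinant of the vectors $v(F_i)-v(F_0)$ in the chosen coordinates, with value 1 if $D=0$. It never vanishes on $\Lambda$, so it has a constant sign $\sigma_{\mathcal F}$, which can be read off at $\bar x$. The mean of a linear function over a simplex is its average over the vertices. We can therefore take
$$P(\lambda)=\sum_{\mathcal F}\sigma_{\mathcal F}\Delta_{\mathcal F}(\lambda)\Bigl(c^\top x(\lambda)-\theta\sum_i\lambda_i+\frac1{D+1}\sum_{i=0}^Dd_1^\top v(F_i)\Bigr).$$

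Encode each face by its set of tight rows. Linear programming at $\bar x$ recognizes the valid chains and finds bases for their vertices in polynomial time. Now expand the determinants and the products of linear forms. Let $\omega$ encode a chain, a permutation, and one variable from each linear factor, and put $\rho(\omega)=0$ for invalid codes. This gives (12). For fixed $n_2$ there are polynomially many chains, and they can be enumerated. ■

Expression (12) is not a $\Sigma$-term, since it may involve exponentially many different denominators. We avoid division by writing each coefficient in binary to exponentially many places.

**Lemma 7.** *For the neutral rule,* **VAL** *belongs to $\exists\mathbb R^\Sigma$.*

*Proof.* Scale $P$ so that $|\rho(\omega)|<1$ for all $\omega$, and put $z_i=2^{-2^i}$. After denominators are cleared, the coefficients of $P$ have at most $2^{\mathrm{poly}}$ bits. By Fact 1 there are polynomially bounded $q_1$ and $q_2$, depending only on the size of the instance, with the following properties.

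- If $P\le0$ somewhere on $\Lambda$, then $P\le0$ somewhere on $\Lambda'=\{\lambda\in\Lambda\mid\lambda_i\ge z_{q_1}\text{ for all }i\}$. To see this, express strict positivity by $\lambda_i\ge0$ and $\lambda_iu_i=1$.
- If $P>0$ on the polytope $\Lambda'$, then $P>2z_{q_2}$ on $\Lambda'$.

Let $\beta_j(\omega)$ be the $j$-th binary digit of $|\rho(\omega)|$ after the point. For a suitable polynomially bounded $q_3$, the polynomial
$$\widetilde P(\lambda)=\sum_\omega\ \sum_{1\le j<2^{q_3}}\operatorname{sgn}(\rho(\omega))\,\beta_j(\omega)\,2^{-j}\lambda^{\mu(\omega)}$$
differs from $P$ by at most $z_{q_2}$ on $\Lambda$. Hence the answer is "yes" if and only if some admissible list of polynomial size and some $\lambda\in\Lambda'$ satisfy $\widetilde P(\lambda)\le z_{q_2}$.

We express this condition in **$\Sigma$-ETR**. Encode the list by existential variables $b$ with $b^2=b$. Define the numbers $z_i$ by $z_0=1/2$ and $z_{i+1}=z_i^2$. Every bit computable in polynomial time is a $\Sigma$-term in its input bits [24]: sum, over all values of the gates of a circuit, the output times the indicators that the gates are consistent.

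The digits $\beta_j(\omega)$ are such bits, even when $j$ is written in binary. Indeed, the $j$-th digit of a fraction $a/a'\in[0,1)$ is
$$\bigl\lfloor 2\,(2^{j-1}a\bmod a')/a'\bigr\rfloor,$$
which modular exponentiation computes in polynomial time. If $j$ has binary digits $j_i$, then
$$2^{-j}=\prod_i(j_iz_i+1-j_i).$$
The monomial $\lambda^{\mu(\omega)}$ is a product of $n_2+1$ factors, each selected from $1,\lambda_0,\dots,\lambda_{n_1}$ by computable bits. Thus $\widetilde P$ is a $\Sigma$-term of polynomial length.

Finally, the condition $\bar x\in\mathbb X$ is a computable bit. The rest of admissibility says that a sum of computable bits, one for each function in $\mathcal H$, is zero. ■

*Proof of Theorem 2.* In a BLP that represents $Q$, the neutral objective is at most $\theta_0$ exactly where $Q\le0$. Lemmas 2 and 5 therefore give $\exists\mathbb R^\Sigma$-hardness with a knapsack follower. Lemma 7 gives membership for all BLPs.

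Lemma 3 applied to (11) gives strong NP-hardness for $n_2=2$. Applied to the quartic of Lemma 5, it gives $\exists\mathbb R$-hardness for every fixed $n_2\ge3$. In all these instances $c=0$ and $\underline d,\overline d$ are constant, so every feasible decision is optimal for every constant rule.

For fixed $n_2$, the family $\mathcal H$ has polynomial size. Given a list and a real vector $\lambda$, one can test admissibility, $\lambda\in\Lambda$ and $P(\lambda)\le0$ in polynomial time on a real RAM. Problems with such a verification algorithm belong to $\exists\mathbb R$ [11].

If $n_2=1$, then $\mathcal R(x)$ is a point or a segment. The neutral rule then agrees with the constant rule $1/2$, and Theorem 1(a) applies. ■

## 4 Concluding remarks

Exact methods for BLPs commonly rest on a mixed-integer linear reformulation. By Theorem 1, a polynomial-time reformulation of this kind for any non-constant cooperation rule would collapse the polynomial hierarchy. The same is true of a polynomial-time algorithm that may solve optimistic, pessimistic or rational strong-weak BLPs of its own choice. This extends the message of [13] from the solutions of the given instance to the solutions of arbitrary auxiliary instances.

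Lagos and Prokopyev [13] also ask about followers who need not respond optimally; see [4] for related results. Theorem 1 remains true if $\mathcal R(x)$ is replaced by the set of responses within a given rational additive tolerance of the follower's optimum. For part (b), all our instances can be given $d_2=0$, after deleting the slack item in Lemma 2. The tolerance then has no effect. For part (a), one first guesses an optimal basis of the follower, which turns the tolerance into one more linear constraint.

The results have three limits.

- *The class of rules matters.* The discontinuous rule that equals 1 when $w(0)>0$, and 0 otherwise, gives a problem in NP. It only tests whether the optimistic responses form a facet of $\mathcal R(x)$, and this is constant on each cell of Lemma 6. Models that use more than the profile, such as a secondary linear objective, are outside the dichotomy.
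- *The constant $n(\alpha)$ must depend on the rule, unless $\mathrm P=\mathrm{NP}$.* A profile in dimension at most $D$ has mean at least $1/(D+1)$. So the non-constant rule $\max\{0,\,1-(D+1)\int_0^1tw(t)\,dt\}$ is the pessimistic model whenever $n_2\le D$.
- *The lower bounds beyond NP concern high precision.* They use gaps that are exponentially small or smaller, so they do not apply to coarse approximation by sampling.

Two questions remain open. For the neutral rule with $n_2=2$, we have shown NP-hardness and membership in $\exists\mathbb R$, but not completeness for either class. We also do not know whether the Turing reductions in Theorem 1 can be made many-one for every rule.
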